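\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\convind}{\stackrel{\mathcal D}{\longrightarrow}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}

\begin{document}

\title{An Elementary Proof of the Limit Theorems for the Positive Call, False Discovery
and True Positive Fractions of the Benjamini-Hochberg Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the strong laws and central limit theorems (CLTs) of \citet{Izm18}
for the positive call fraction (PCF), false discovery fraction (FDF) and true positive
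fraction (TPF) of the Benjamini-Hochberg (BH) procedure. The earlier proofs of the CLTs rest
on the theory of empirical processes. Ours uses one Chernoff bound, proved in a few lines,
and the classical limit theorems for i.i.d.\ sums. With $m$ tests the BH threshold has only
$m+1$ possible values, so a union bound lets us apply the Chernoff bound at the threshold
itself. What results is a linear equation for the number of rejections, and solving it gives
the three CLTs jointly. We state explicitly the conditions on the limiting threshold that the
original argument takes for granted, show that they cannot be dropped, and correct a sign in
the variance of the TPF.
\end{abstract}

\noindent{\it Keywords:} Multiple testing; false discovery rate; average power;
$\lambda$-power; Chernoff bound; LLN; CLT

\section{Introduction}
An investigator who screens thousands of genes or biomarkers will often decide which of them
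to report by the procedure of \citet{BH95}. Two numbers then measure the success of the study:
the share of real effects that were found, and the share of reported effects that are
spurious. Both are random, and a study is run only once, so a sound design has to account for
their spread as well as their means. Normal approximations serve this purpose well. They would
be immediate if the p-values were cut at a fixed point, but the BH cut-off is computed from
the same p-values that it cuts. It has been customary to meet this difficulty with limit
theory for the whole empirical distribution function. Our purpose is to show that a crude
estimate for binomial counts is enough.

\section{Definitions and Notation}
We work in the model of \citet{Izm18}. The pairs $(\xi_i,X_i)$, $i\ge1$, are i.i.d. The label
$\xi_i$ is Bernoulli with mean $r\in(0,1)$, and $\xi_i=0$ means that the $i$th null hypothesis
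is true. Let $\{F_\nu:\nu\ge0\}$ be a family of absolutely continuous CDFs with the
\emph{monotone likelihood ratio} (MLR) property: for $\nu'>\nu$, the density of $F_{\nu'}$
divided by that of $F_\nu$ is non-decreasing. The statistic $X_i$ has CDF $F_0$ given
$\xi_i=0$, and its CDF given $\xi_i=1$ is a finite mixture of members of the family. We fix a
nominal false discovery rate $f\in(0,1)$ and put $f_0=(1-r)f$. All limits are taken as the
number of tests, $m$, tends to infinity.

\subsection{Distribution of the p-values}
The p-values are $P_i=\bar F_0(X_i)$, where $\bar F_0=1-F_0$. For $s\in[0,1]$ and $j=0,1$, let
\[
  G_j(s)=\P\{\xi_i=j,\ P_i\le s\},\qquad G=G_0+G_1 .
\]
A null p-value is uniform, so $G_0(s)=(1-r)s$. If $L_\nu$ is the likelihood ratio of $F_\nu$
to $F_0$, then under $F_\nu$ a p-value has the non-increasing density
$L_\nu(\bar F_0^{-1}(s))$ on $(0,1)$. (An infinite ratio, if one allows it, only adds an atom
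at $0$.) Hence $G$ is continuous and concave on $[0,1]$. This is our only use of the MLR
property.

\subsection{The limiting threshold}
The function $H(u)=G(uf)-u$ is continuous and concave on $[0,1]$, with $H(0)\ge0$ and
$H(1)\le f_0+r-1<0$.

\begin{definition}
Let $\gamma\in[0,1)$ be the largest zero of $H$. Put $t=\gamma f$ and $\pi=G_1(t)/r$, so that
\begin{equation}\label{eq:gamma}
  \gamma=G(t)=f_0\gamma+r\pi .
\end{equation}
\end{definition}

Like \citet[Remark 4.2]{Izm18}, we rely on a uniqueness property:
\begin{equation}\tag{U}
  H\text{ has at most one zero in }(0,1].
\end{equation}
By concavity, (U) can fail only if $\gamma>0$ and $G(s)=s/f$ on all of $[0,t]$. It is
therefore automatic when the likelihood ratios are strictly increasing.

Suppose that (U) holds and $\gamma>0$. Then $H>0$ on $(0,\gamma)$. The concave function $G$
has one-sided derivatives at $t$, and the numbers $c_\pm=f\dot G(t\pm)$ satisfy
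\begin{equation}\label{eq:slope}
  0\le c_+\le c_-<1,
\end{equation}
because $c_--1=\dot H(\gamma-)\le -H(\gamma/2)/(\gamma/2)<0$. When $G$ is differentiable at
$t$ we write $c$ for their common value.

\subsection{Numbers of positive calls, true positives and false positives}
Suppressing $m$ from the notation, let
\[
  N_j(s)=\#\{i\le m:\ \xi_i=j,\ P_i\le s\},\qquad N=N_0+N_1 ,
\]
and let $M_m=\sum_{i\le m}\xi_i$. The $k$th smallest p-value is at most $kf/m$ exactly when
$N(kf/m)\ge k$, so the BH procedure can be described as follows.

\begin{definition}
The number of positive calls and the BH threshold are
\[
  J_m=\max\{k\in\{0,\dots,m\}:\ N(kf/m)\ge k\},\qquad t_m=fJ_m/m .
\]
The numbers of false and true positives are $T_m=N_0(t_m)$ and $S_m=N_1(t_m)$. The PCF, FDF
and TPF are $J_m/m$, $T_m/J_m$ and $S_m/M_m$, with $0/0=0$.
\end{definition}

The integer $k=N(t_m)$ is at least $J_m$, so $N(kf/m)\ge N(t_m)=k$. The maximality of $J_m$
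then forces $k=J_m$. Thus
\begin{equation}\label{eq:fixed}
  J_m=N(t_m)=T_m+S_m .
\end{equation}

\section{Notions of power and earlier limit theorems}

\subsection{Average power and $\lambda$-power}
The \emph{average power} is $\E[S_m/M_m]$, and the \emph{$\lambda$-power} of \citet{Izm18} is
$\P\{S_m/M_m\ge\lambda\}$. A law of large numbers (LLN) for the TPF identifies the limit of
the first as the plug-in value $\pi$, written $\pi_{\mathrm{pi}}$ in that paper. A CLT for the
TPF approximates the second. In the same way, a CLT for the FDF approximates the chance that a
study yields too many false discoveries.

\subsection{Earlier proofs}
Convergence in probability of the BH threshold is due to \citet{GW02}. It was extended by
\citet{FZ06}, who also write the procedure in terms of the grid $\{kf/m\}$. \citet{Chi07}
showed that there can be a critical value of $f$ below which $\gamma=0$. Above that value he
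obtained a law of the iterated logarithm for $J_m$ from Kiefer's theorem on sample quantiles.

We know of three routes to the CLTs. \citet{Neu08}, in a model with a non-random number of
true nulls, combines Donsker's theorem with Hadamard differentiability of the threshold map.
\citet{KO24} carry this method over to dependent tests. \citet{Wu08} allows dependent labels
and assumes that the p-values have a bounded density. He applies the oscillation inequality of
\citet{Stu82} twice, first to find the rate of convergence of the threshold and then to bound
the remainder in a linear expansion. \citet{Izm18,Izm20} combines Donsker's theorem with a
limit theorem for randomly stopped processes \citep{Sil04}, a proof which Kluger and Owen
describe as simpler than Neuvial's. The strong law for the TPF in \citet{Izm18} uses, in
addition, a theorem on exchangeable arrays \citep{TP85}.

Wu's argument is the closest to ours, since it too compares the counts at the random threshold
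with those at its limit. The devices we use are classical. The exponential bound is that of
\citet{Che52}. A union of binomial tail bounds over a grid is the method of \citet{Bah66} for
sample quantiles; see \citet{Gho71} for another elementary treatment of that problem. Uniform
control of counts relative to their means is the subject of ratio limit theorems
\citep{Wel78}. Allowing an error proportional to the unknown deviation, and then absorbing it,
is familiar from \citet{Hub67}. Our contribution is the observation that for the BH procedure
one such bound, taken on the procedure's own grid, proves all the limit theorems at once.

Section~\ref{sec:results} states the results, and Section~\ref{sec:disc} compares the argument
with its predecessors. The complete proofs of the LLNs and CLTs are in
Section~\ref{sec:proofs}. Section~\ref{sec:boundary}, on which they do not depend, treats the
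cases that the hypotheses exclude.

\section{Theoretical Results}\label{sec:results}

\subsection{Law of Large Numbers}
The threshold $t_m$ always belongs to the non-random set $\Gamma_m=\{0,f/m,2f/m,\dots,f\}$.
Our one lemma says that the number of p-values between $t$ and a point of $\Gamma_m$ equals its
mean, up to a factor $1+o(1)$ and an additive error $O(\log^2m)$.

\begin{lemma}\label{lem:count}
Almost surely, for all large $m$, all $s\in\Gamma_m$ and $j=0,1$,
\[
  \bigl|N_j(s)-N_j(t)-m\{G_j(s)-G_j(t)\}\bigr|
  \le\frac{m\,|G_j(s)-G_j(t)|}{\log m}+3\log^2m .
\]
\end{lemma}

The next theorem corresponds to Theorems 4.1 and 4.3 and Corollary 4.3.1 of \citet{Izm18}.

\begin{theorem}\label{thm:LLN}
Assume {\rm(U)}. Then, almost surely,
\[
  \frac{J_m}{m}\to\gamma,\qquad \frac{T_m}{m}\to f_0\gamma,\qquad
  \frac{S_m}{m}\to r\pi,\qquad \frac{S_m}{M_m}\to\pi,
\]
and $T_m/J_m\to f_0$ if $\gamma>0$. The expectations converge to the same limits. In
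particular, the average power tends to $\pi$.
\end{theorem}

\subsection{CLTs for the PCF, FDF and TPF}
The main result is Theorem 4.6 of \citet{Izm18}, to which we add joint convergence. Let
$I_i=I(P_i\le t)$.

\begin{theorem}\label{thm:CLT}
Assume {\rm(U)} and $\gamma>0$. Then
\begin{equation}\label{eq:FDF}
  \sqrt m\,(T_m/J_m-f_0)\convind \mathcal N(0,\alpha^2),\qquad
  \alpha^2=\frac{f_0(1-f_0\gamma)}{\gamma}.
\end{equation}
Suppose also that $G$ is differentiable at $t$, and put $a=(c-f_0)/(1-c)$. Then
\begin{align}
  \sqrt m\,(J_m/m-\gamma)&\convind \mathcal N(0,\tau^2),\label{eq:PCF}\\
  \sqrt m\,(S_m/M_m-\pi)&\convind \mathcal N(0,\sigma^2),\label{eq:TPF}
\end{align}
where
\[
  \tau^2=\frac{\gamma(1-\gamma)}{(1-c)^2},\qquad
  \sigma^2=\frac{a^2\gamma(1-\gamma)+(1+2a)\,r\pi(1-\pi)}{r^2}.
\]
The convergence is joint. Indeed, the vector of left sides of \eqref{eq:FDF}--\eqref{eq:TPF}
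equals $m^{-1/2}\sum_{i\le m}Y_i+o_p(1)$, where the $Y_i$ are the centered i.i.d.\ vectors
\[
  Y_i=\left(\frac{(1-\xi_i)I_i-f_0\gamma}{\gamma},\ \ \frac{I_i-\gamma}{1-c},\ \
  \frac{\xi_i(I_i-\pi)+a(I_i-\gamma)}{r}\right).
\]
\end{theorem}

When $\sigma>0$ the limiting CDF in \eqref{eq:TPF} is continuous, so the $\lambda$-power
equals $\Phi(\sqrt m(\pi-\lambda)/\sigma)+o(1)$ uniformly in $\lambda$.

\begin{remark}
The values of $\alpha^2$ and $\tau^2$ agree with those in \citet{Izm18}. The value of
$\sigma^2$ agrees after one sign is corrected. By \eqref{eq:gamma},
\[
  \cov(I_i,\xi_i)=r(\pi-\gamma)=r(1-r)(\pi-\gamma f),
\]
whereas the formula for $\cov[X_1,W_1(1)]$ in that preprint has $\pi+\gamma f$ in place of
$\pi-\gamma f$. The variance printed there is consequently too small by $4a\pi f_0\gamma/r$.
\end{remark}

\subsection{The role of the hypotheses}
The theorems of \citet{Izm18} list only absolute continuity and the MLR property as
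hypotheses. However, that paper takes $\gamma$ to be the unique non-zero root of $G(uf)=u$,
its formula for $\alpha^2$ divides by $\gamma$, and its formulas for $\tau^2$ and $\sigma^2$
contain $\dot G(\gamma f)$. These are exactly the conditions of Theorem~\ref{thm:CLT}. They do
not follow from the MLR property, and without them the conclusions can be false.

\begin{proposition}\label{prop:boundary}
Each of the following cases occurs for some MLR family and some $f$.
\begin{itemize}
\item[(i)] If {\rm(U)} holds, $\gamma>0$ and $G$ is not differentiable at $t$, then the left
sides of \eqref{eq:PCF} and \eqref{eq:TPF} have limit laws with strictly negative means.
\item[(ii)] If $\gamma=0$ and $c=f\dot G(0+)<1$, then \eqref{eq:PCF} and \eqref{eq:TPF} remain
true, with $\tau=\sigma=0$. But $\P\{J_m=0\}\ge1-c$ for all $m$, so the FDF does not tend to
$f_0$ in probability.
\item[(iii)] If {\rm(U)} fails, then $J_m/m$ does not tend to $\gamma$ in probability.
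\end{itemize}
\end{proposition}

The only other case is the critical one, $\gamma=0$ and $f\dot G(0+)=1$, studied by
\citet{Chi07}. There Theorem~\ref{thm:LLN} still applies, and none of the three variances is
defined.

\section{Discussion}\label{sec:disc}
Any proof must control the counts between the limiting threshold $t$ and the random threshold
$t_m$. The earlier proofs do so through the behavior of the empirical process on a continuum,
and they import that behavior from Donsker's theorem or from an oscillation inequality. Two
features of the problem make this unnecessary. First, $t_m$ lies on a fixed grid of $m+1$
points. There is nothing to interpolate, and it does not matter how $t_m$ depends on the data.
Second, the counts are needed only up to a factor $1+o(1)$. This factor multiplies the unknown
$J_m-m\gamma$, so it merely perturbs the coefficient $1-c$ in the linear equation
\eqref{eq:linear} below. The $\sqrt m$ rate and the limit law are then read off together, with
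no preliminary rate of convergence. Apart from Markov's inequality, the Borel-Cantelli lemma
and Slutsky's lemma, the argument needs only the strong law and the CLT for bounded i.i.d.\
variables.

The proof also covers dependence within blocks, which \citet{Izm18} examines by simulation and
\citet{KO24} treat for Gaussian statistics. Suppose that the pairs $(\xi_i,P_i)$ keep their
marginal law but come in i.i.d.\ blocks of a fixed size $b$. Splitting each count by position
within the block writes it as a sum of $b$ binomial counts, so Lemma~\ref{lem:count} holds
with $3b\log^2m$ in place of $3\log^2m$. The classical limit theorems apply to the block sums.
The rest of the proof is unchanged, and the limiting covariance matrix becomes
$b^{-1}\cov(Y_1+\dots+Y_b)$.

\section{Appendix: Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Fix $m\ge3$, $s\in\Gamma_m$ and $j$. The count $B=|N_j(s)-N_j(t)|$ is binomial with mean
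$\mu=m|G_j(s)-G_j(t)|$, and the quantity to be bounded is $|B-\mu|$. Let $\theta=1/\log m<1$.
Since $1+x\le e^x$ for all $x$, and $e^x-1-x\le x^2$ for $|x|\le1$,
\[
  \E\,e^{\pm\theta(B-\mu)}\le\exp\{\mu(e^{\pm\theta}-1\mp\theta)\}\le e^{\theta^2\mu}.
\]
Markov's inequality gives
\[
  \P\{|B-\mu|>\theta\mu+3\log^2m\}\le2e^{-3\theta\log^2m}=2m^{-3}.
\]
There are $2(m+1)$ pairs $(s,j)$, and $\sum_m4(m+1)m^{-3}<\infty$. The Borel-Cantelli lemma
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LLN}]
All limits in this proof are almost sure. The strong law gives $N_j(t)/m\to G_j(t)$, so by
Lemma~\ref{lem:count},
\begin{equation}\label{eq:unif}
  \max_{s\in\Gamma_m}|N_j(s)/m-G_j(s)|\to0,\qquad j=0,1 .
\end{equation}
By \eqref{eq:fixed} and \eqref{eq:unif}, $H(J_m/m)=G(t_m)-N(t_m)/m\to0$. Every limit point of
$J_m/m$ is therefore a zero of $H$, and by (U) it is $0$ or $\gamma$. If $\gamma>0$, take
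$k=\lfloor m\gamma/2\rfloor$. Then $\{N(kf/m)-k\}/m\to H(\gamma/2)>0$, so $J_m\ge k$ for large
$m$, which rules out $0$. Hence $J_m/m\to\gamma$ and $t_m\to t$.

Now \eqref{eq:unif} gives $T_m/m\to G_0(t)=f_0\gamma$ and $S_m/m\to G_1(t)=r\pi$. As
$M_m/m\to r$, the limits of the TPF and FDF follow by division. All the fractions lie in
$[0,1]$, so their expectations converge too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:CLT}]
Put $D_m=J_m-m\gamma$. Let $c_m=c_+$ if $D_m\ge0$ and $c_m=c_-$ otherwise; in the
differentiable case, $c_m=c$. By Theorem~\ref{thm:LLN}, $t_m-t=fD_m/m\to0$ almost surely. The
formula $G_0(s)=(1-r)s$ and the definition of a one-sided derivative give
\[
  m\{G_0(t_m)-G_0(t)\}=f_0D_m,\qquad
  m\{G_1(t_m)-G_1(t)\}=(c_m-f_0+o(1))D_m .
\]
Lemma~\ref{lem:count} at $s=t_m$ thus says that, almost surely,
\begin{align}
  T_m-N_0(t)&=(f_0+o(1))\,D_m+O(\log^2m),\label{eq:T}\\
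  S_m-N_1(t)&=(c_m-f_0+o(1))\,D_m+O(\log^2m).\label{eq:S}
\end{align}
Add these two lines and use $T_m+S_m=m\gamma+D_m$ to obtain
\begin{equation}\label{eq:linear}
  (1-c_m+o(1))\,D_m=N(t)-m\gamma+O(\log^2m).
\end{equation}
Here $1-c_m\ge1-c_->0$ by \eqref{eq:slope}, and $N(t)-m\gamma=\sum_{i\le m}(I_i-\gamma)$ is a
centered binomial variable. Hence $D_m=O_p(\sqrt m)$, and every error term in
\eqref{eq:T}--\eqref{eq:linear} is $o_p(\sqrt m)$. Equations \eqref{eq:T}, \eqref{eq:linear}
and \eqref{eq:S} become, in turn,
\begin{align}
  T_m-f_0J_m&=\sum_{i\le m}\{(1-\xi_i)I_i-f_0\gamma\}+o_p(\sqrt m),\label{eq:T2}\\
  (1-c_m)D_m&=\sum_{i\le m}(I_i-\gamma)+o_p(\sqrt m),\label{eq:J2}\\
  S_m-\pi M_m&=\sum_{i\le m}\xi_i(I_i-\pi)+(c_m-f_0)D_m+o_p(\sqrt m).\label{eq:S2}
\end{align}
Each sum has bounded, centered, i.i.d.\ terms.

Multiply \eqref{eq:T2} by $\sqrt m/J_m$. Since $J_m/m\to\gamma>0$, the classical CLT and
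Slutsky's lemma give \eqref{eq:FDF} and the first coordinate of the asserted expansion. When
$c_m=c$, \eqref{eq:J2} gives the second coordinate. Substituting it in \eqref{eq:S2} and
multiplying by $\sqrt m/M_m$ gives the third, because $M_m/m\to r$. The classical CLT for the
$Y_i$ now yields the joint convergence.

It remains to compute the variances. The variables $(1-\xi_i)I_i$ and $I_i$ are Bernoulli with
means $f_0\gamma$ and $\gamma$, which gives $\alpha^2$ and $\tau^2$. The variance of
$\xi_i(I_i-\pi)$ and its covariance with $I_i$ both equal $r\pi(1-\pi)$, which gives
$\sigma^2$.
\end{proof}

\section{Appendix: Boundary cases}\label{sec:boundary}

\begin{proof}[Proof of Proposition \ref{prop:boundary}]
(i) Let $(Z,V)$ be the centered normal limit in distribution of
$m^{-1/2}\sum_{i\le m}(I_i-\gamma,\ \xi_i(I_i-\pi))$. Define the continuous function $\psi$ by
$\psi(z)=z/(1-c_+)$ for $z\ge0$ and $\psi(z)=z/(1-c_-)$ for $z<0$. Then
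\[
  \frac{D_m}{\sqrt m}=\psi\Bigl(\frac{(1-c_m)D_m}{\sqrt m}\Bigr),\qquad
  (c_m-f_0)D_m=(1-f_0)D_m-(1-c_m)D_m .
\]
Equations \eqref{eq:J2} and \eqref{eq:S2} were proved without differentiability. They show
that the left sides of \eqref{eq:PCF} and \eqref{eq:TPF} converge in distribution to $\psi(Z)$
and $\{V+(1-f_0)\psi(Z)-Z\}/r$. Since $c_+<c_-$ and $\var Z=\gamma(1-\gamma)>0$, we have
$\E\psi(Z)<0$. Both limits therefore have negative means.

(ii) Here $G(0)=0$, so $\pi=0$ and $N(t)=0$ almost surely. As $D_m=J_m\ge0$, only the right
derivative enters the derivation of \eqref{eq:linear}. That equation gives
$S_m\le J_m=O(\log^2m)$ almost surely, which proves the first claim. For the second we use the
identity of \citet{Sim86}: if $U_{(1)}\le\dots\le U_{(m)}$ are the order statistics of
independent uniform variables and $0<q<1$, then
$\P\{U_{(k)}\le qk/m\text{ for some }k\}=q$. The variables $U_i=G(P_i)$ are independent and
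uniform, and $G(kf/m)\le ck/m$ by concavity. So $J_m=k\ge1$ implies $U_{(k)}\le ck/m$, and
hence $\P\{J_m\ge1\}\le c$.

(iii) Here $\gamma>0$, $G(s)=s/f$ on $[0,t]$, and $H\le0$ on $[0,1]$. For this counterexample
only, we use Donsker's theorem: $m^{-1/2}(N-mG)$ converges weakly, for the uniform norm, to
$W\circ G$, where $W$ is a Brownian bridge. With positive probability $W$ is negative
throughout $[G(t/2),G(f)]$, which is a compact subinterval of $(0,1)$. So for large $m$, with
probability bounded away from zero, $N<mG$ throughout $[t/2,f]$. On that event $N(kf/m)<k$
whenever $m\gamma/2\le k\le m$, and thus $J_m/m<\gamma/2$.

To realize the three cases, let $h$ be bounded and non-increasing on $[0,1]$, and let $F_\nu$
have density proportional to $\exp\{\nu h(1-x)\}$ on $[0,1]$. This is an MLR family with
$P_i=1-X_i$. Take $F_1$ as the alternative, so that a non-null p-value has density
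proportional to $e^{h(s)}$. If $h(s)=I(s\le1/2)-s$, then $G$ is strictly concave, with a
corner at $1/2$ and a finite slope at $0$. The choice $f=1/\{2G(1/2)\}<1$ makes $t=1/2$, which
is case (i). Any $f<1/\dot G(0+)$ gives case (ii). If $h(s)=I(s\le1/2)$ and
$f=1/\dot G(0+)<1$, then $G(s)=s/f$ on $[0,1/2]$, which is case (iii).
\end{proof}

\end{document}
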